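\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\stit}{\mathsf{STIT}}
\newcommand{\ldm}{\mathsf{Ldm}_{0}^{m}}
\newcommand{\ldmn}{\mathsf{Ldm}_{n}^{m}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\calc}{\mathsf{Ldm}_{\T}^{m}\mathsf{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\onto}{\twoheadrightarrow}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\rn}[1]{(\mathsf{#1})}
\newcommand{\prove}{\mathtt{Prove}_{\T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pitwo}{\mathrm{coNEXPTIME}^{\mathrm{NP}}}

\begin{document}

\title{Agential Reasoning under Arbitrary Axioms: Proof-Calculi and Decidability for All Normal Extensions of Basic Multi-Agent STIT Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Agential Reasoning under Arbitrary Axioms}
\institute{}
\maketitle

\begin{abstract}
We show that every normal extension of $\ldm$, the atemporal $\stit$ logic of $m$ individual agents, has a cut-free labelled calculus with terminating proof-search and counter-model extraction. Every extension is finitely axiomatizable, and its calculus can be computed from its axioms. All extensions share one exponential bound on the size of counter-models, and each consistent extension is either coNP-complete or coNEXPTIME-complete. For $m\geq 2$, derivability is $\pitwo$-complete when the axioms are part of the input. With deontic operators, the model bound and the last result persist, but for $m\geq2$ there are then continuum many extensions.
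\end{abstract}

\section{Introduction}

The logic of `seeing to it that' ($\stit$) describes agents who choose simultaneously and independently \cite{BPX}. Its basic system $\ldm$ assumes nothing further about their choices, so additional assumptions have to be added as axioms. The standard example is Xu's limited choice axiom, which allows each agent at most $n$ choices and yields the logics $\ldmn$ \cite{Xu}. Many other assumptions are expressible: that the agents have different bounds, that one of two agents is powerless, or that some choice determines the outcome completely. The present work automates reasoning under \emph{any} set of axioms in this language.

Lyon and van Berkel \cite{LB19} gave cut-free labelled calculi for the logics $\ldmn$ and terminating proof-search for $m=1$. They later used loop-checking to cover all $m$ and $n$, together with deontic operators \cite{LB24}. Negri and Pavlovi\'c \cite{NP} developed related calculi. These results concern particular axioms, whose frame conditions translate directly into rules as in \cite{Negri}. An arbitrary axiom expresses a second-order frame condition, and it is not evident that its logic is even Kripke complete.

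Arbitrary axioms have been studied semantically for two agents, since $\mathsf{Ldm}_0^2$ is a notational variant of the product logic $\mathsf{S5}^2$ \cite{BHT}. Every proper normal extension of $\mathsf{S5}^2$ is locally tabular \cite{Bez}, has polynomial-size models \cite{BM}, and is finitely axiomatizable and, if consistent, coNP-complete \cite{BH}. Thus, for $m\leq2$, the finite model property, finite axiomatizability and the complexity dichotomy below are known. Those arguments start from local tabularity, which fails for proper extensions when $m\geq3$: restricting the third agent leaves a full copy of $\mathsf{S5}^2$.

We replace local tabularity by a construction that maps any counter-model \emph{definably} onto a small frame, and therefore preserves all axioms at once. It adapts the distinction between kings and other elements used for two-variable logic \cite{GKV}, and the Latin-square colourings familiar from $\mathsf{S5}^2$. Finite axiomatizability then follows by the well-quasi-ordering strategy of Bezhanishvili and Hodkinson \cite{BH}. Last, we describe the finite frames of each extension by finitely many \emph{templates}, which translate into structural rules.

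The paper makes three contributions. First, for every $m$, all normal extensions of $\ldm$ are finitely axiomatizable and obey one exponential model bound. Second, from any axiom we compute a cut-free calculus whose proof-search always ends with a derivation or a finite counter-model. This is our main result (Thm.~\ref{thm:main}), and it extends syntactic decidability from the family $\ldmn$ to all normal extensions. Third, we determine the complexity of every consistent extension and, for $m\geq2$, of derivability from an axiom given as input. To our knowledge, the uniform model bound, the calculi for arbitrary extensions and the last complexity result are new even for $\mathsf{S5}^2$.

Sec.~\ref{sec:prelim} introduces the logics and the model bound. Sec.~\ref{sec:calculi} constructs the calculi. Sec.~\ref{sec:search} treats proof-search and complexity, and ends with the deontic setting. The longer proofs are in App.~\ref{app}.

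\section{Logical Preliminaries}\label{sec:prelim}

We use the language and the single-moment semantics of \cite{LB19}. The formula $\Box\phi$ says that $\phi$ is settled, and $[i]\phi$ says that agent $i$ sees to it that $\phi$.

\begin{definition}[The Language $\mathcal{L}^m$]
Let $Ag=\{1,\dots,m\}$ with $m\geq1$. For propositional variables $p$ and $i\in Ag$, formulae are given by
\[\phi::=p\mid\overline p\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Box\phi\mid\Diamond\phi\mid[i]\phi\mid\dia{i}\phi.\]
The negation $\overline\phi$ is obtained by dualizing, $\to$ and $\leftrightarrow$ are the usual abbreviations, and $|\phi|$ is the length of $\phi$.
\end{definition}

\begin{definition}[Frames and Models]
A \emph{frame} is a tuple $F=(W,\R_1,\dots,\R_m)$ with $W\neq\emptyset$ such that:
\begin{description}
\item[(C1)] each $\R_i$ is an equivalence relation on $W$, whose classes are the \emph{$i$-cells};
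\item[(C2)] if $c_i$ is an $i$-cell for each $i\in Ag$, then $c_1\cap\dots\cap c_m\neq\emptyset$.
\end{description}
The sets in (C2) are the \emph{clusters}. We write $|F|$ for $|W|$ and $n_i(F)$ for the number of $i$-cells. A \emph{model} adds a valuation $V$. The operators $\Box,\Diamond$ quantify over $W$, and $[i],\dia{i}$ over the current $i$-cell. A formula is \emph{valid} on $F$ if it is true at all worlds under all valuations. Otherwise $F$ \emph{refutes} it. A set of worlds is \emph{definable} in a model if it is the truth set of a formula.
\end{definition}

\begin{definition}[Extensions]
$\ldm$ is the set of formulae valid on all frames (see \cite{LB19,Xu} for its Hilbert calculus). A \emph{normal extension}, or just \emph{extension}, is a set $L$ with $\ldm\subseteq L\subseteq\mathcal{L}^m$ that is closed under modus ponens, $\Box$-necessitation and uniform substitution. The least extension containing $\alpha$ is $\ldm\oplus\alpha$. An \emph{$L$-frame} is a frame on which all members of $L$ are valid.
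\end{definition}

\begin{definition}[Reduction]
A \emph{reduction} $f:F\onto G$ is a surjection from the worlds of $F$ to those of $G$ that maps every $i$-cell onto an $i$-cell, for all $i\in Ag$. We write $F\onto G$ if one exists.
\end{definition}

Reductions are the surjective bounded morphisms. If a valuation on $G$ is pulled back along $f$, then $w$ and $f(w)$ satisfy the same formulae. In particular, validity passes from $F$ to $G$. The following lemma, proved in App.~\ref{app}, underlies the whole paper.

\begin{lemma}[Definable Reduction]\label{lem:small}
There is a computable function $b(m,\ell)=2^{O(m^2\ell^2)}$ with the following property. If $\phi$ is false at some world of a model $M=(F,V)$, then there is a reduction $f:F\onto G$ such that $G$ refutes $\phi$, $|G|\leq b(m,|\phi|)$, and each fibre $f^{-1}(v)$ is definable in $M$.
\end{lemma}

\begin{theorem}[Uniform Finite Model Property]\label{thm:fmp}
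For every extension $L$, each $\phi\notin L$ is refuted on an $L$-frame with at most $b(m,|\phi|)$ worlds.
\end{theorem}

\begin{proof}
Every finite subset of $\{\Box\psi\mid\psi\in L\}\cup\{\overline\phi\}$ is satisfiable, as otherwise $\phi\in L$. The frame conditions are first-order, so compactness gives a model $M$ in which $L$ is true everywhere and $\phi$ is false somewhere. Take $f$ and $G$ from Lem.~\ref{lem:small}. Let $\psi\in L$ and let $V'$ be a valuation on $G$. Each set $f^{-1}(V'(p))$ is defined in $M$ by a formula $\chi_p$. Substituting the $\chi_p$ in $\psi$ gives a member of $L$, which is true throughout $M$. Hence $\psi$ is true throughout $(G,V')$. \qed
\end{proof}

\section{From Axioms to the Calculi $\calc$}\label{sec:calculi}

By Thm.~\ref{thm:fmp}, an extension is determined by its finite frames. We first give a finite description of these frames, and then turn the description into rules.

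\subsection{Finite Axiomatizability and Templates}

Once two agents have many choices, the sizes of clusters cease to matter.

\begin{lemma}\label{lem:latin}
Let $F,G$ be finite frames with $n_j(F)\geq n_j(G)$ for all $j$, and $n_i(F)\geq|G|^2$ for two distinct agents $i$. Then $F\onto G$.
\end{lemma}

\begin{proof}
Let $r=|G|$. For each $j$, choose a surjection $g_j$ from the $j$-cells of $F$ to those of $G$, and an index $\iota_j(c)\in\Z_r$ for each $j$-cell $c$ of $F$. For the two given agents, do this so that $(g_i,\iota_i)$ takes all possible pairs of values. Fix a surjection $e_E:\Z_r\to E$ for each cluster $E$ of $G$. Send all worlds of $c_1\cap\dots\cap c_m$ to $e_E(\sum_j\iota_j(c_j))$, where $E=\bigcap_jg_j(c_j)$.

For fixed $c_j$, the other cells can be chosen to produce any cluster $E\subseteq g_j(c_j)$. They can simultaneously produce any sum, because one of the two agents differs from $j$. So $c_j$ is mapped onto $g_j(c_j)$. \qed
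\end{proof}

If only one agent, say agent $1$, has many choices, we number the cells of the other agents. The \emph{size vector} of a $1$-cell lists the sizes of its clusters, indexed by the tuples of these numbers. Vectors are ordered componentwise.

\begin{lemma}\label{lem:wqo}
In every infinite sequence $F_0,F_1,\dots$ of finite frames there are $k<l$ with $F_l\onto F_k$.
\end{lemma}

\begin{proof}
Pass to a subsequence on which each $n_j(F_k)$ is constant or strictly increasing. If two of them increase, apply Lem.~\ref{lem:latin}. Otherwise we may assume that $n_j(F_k)$ is constant for all $j\neq1$, so all size vectors lie in one space $\mathbb{N}^e$. This space is well-quasi-ordered (Dickson's lemma), and hence so are its finite sequences under embedding \cite{Higman}. Passing to a further subsequence, we have for all $k<l$ an injection $h_{kl}$ from the $1$-cells of $F_k$ to those of $F_l$ that sends each cell to one with a greater or equal size vector.

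Let $U_k$ be the upward closure of the set of size vectors of $F_k$. The upward closed subsets of $\mathbb{N}^e$ contain no infinite strictly ascending chain, by Dickson's lemma, and no infinite antichain under inclusion \cite{Maclagan}. By Ramsey's theorem, $U_l\subseteq U_k$ for some $k<l$. So $h_{kl}^{-1}$ extends to a surjection $g$, defined on all $1$-cells of $F_l$, such that the vector of $c$ is at least that of $g(c)$. Mapping each cluster of $c$ onto the corresponding cluster of $g(c)$ gives a reduction. \qed
\end{proof}

\begin{theorem}[Finite Axiomatizability]\label{thm:fa}
Every extension has the form $\ldm\oplus\alpha$.
\end{theorem}

\begin{proof}
If $L$ does not, there are $\alpha_0,\alpha_1,\ldots\in L$ with $\alpha_k\notin\ldm\oplus\bigwedge_{j<k}\alpha_j$. By Thm.~\ref{thm:fmp}, some finite $F_k$ validates all $\alpha_j$ with $j<k$ and refutes $\alpha_k$. Then $F_l\onto F_k$ fails for all $k<l$, contrary to Lem.~\ref{lem:wqo}. \qed
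\end{proof}

\begin{definition}[Template]
A \emph{template} $\tau$ consists of disjoint, finite, non-empty sets $S_1,\dots,S_m$ of \emph{sorts}, each sort marked \emph{unique} or \emph{repeatable}, and a \emph{capacity} function $\kappa:S_1\times\dots\times S_m\to\{1,2,\dots,\omega\}$. Members of $S_i$ are \emph{$i$-sorts}. We require $\tau$ to be of one of two kinds:
\begin{itemize}
\item \emph{narrow}: at most one agent has a repeatable sort;
\item \emph{wide}: at least two agents have a repeatable sort, and $\kappa$ is constantly $\omega$.
\end{itemize}
A finite frame \emph{fits} $\tau$ if it has a \emph{sorting}, that is, surjections $\sigma_i$ from its $i$-cells to $S_i$ such that each unique sort has exactly one cell, and
\[|c_1\cap\dots\cap c_m|\leq\kappa(\sigma_1(c_1),\dots,\sigma_m(c_m))\]
for all clusters. For a finite set $\T$ of templates, $\Log(\T)$ is the set of formulae valid on all finite frames that fit a member of $\T$.
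\end{definition}

\begin{lemma}\label{lem:templates}
From $\alpha$ one can compute a finite set $\mathcal{C}_\alpha$ of templates such that every finite frame validating $\alpha$ fits some $\tau\in\mathcal{C}_\alpha$ with $\alpha\in\Log(\{\tau\})$.
\end{lemma}

\begin{proof}
Put $r=b(m,|\alpha|)$ and $t=mr^3$. Let $F$ be finite and validate $\alpha$. We construct a template $\tau$, fitted by $F$, such that
\begin{equation}\label{eq:transfer}
\text{if $H$ fits $\tau$, $H\onto G$ and $|G|\leq r$, then $F\onto G$.}
\end{equation}
This gives $\alpha\in\Log(\{\tau\})$: if $H$ refuted $\alpha$, then by Lem.~\ref{lem:small} so would some such $G$, and hence $F$.

\textit{Case 1: at least two agents have $r^2$ or more cells in $F$.} Give each such agent a single repeatable sort, give every other agent one unique sort per cell, and put $\kappa=\omega$. For agents of the first kind, $n_j(G)\leq r$. For the others, $n_j(G)\leq n_j(H)=n_j(F)$. So Lem.~\ref{lem:latin} yields (\ref{eq:transfer}).

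\textit{Case 2: all agents except possibly one, say $1$, have fewer than $r^2$ cells.} Give each agent $j\neq1$ one unique sort per cell. The \emph{profile} of a $1$-cell is its size vector with all entries $\geq r$ replaced by $\omega$. If at least $t$ cells share a profile, give them a common repeatable sort. Give every other $1$-cell its own unique sort. Read $\kappa$ off the profiles.

Let $f:H\onto G$ be as in (\ref{eq:transfer}). For $j\neq1$, identify the $j$-cells of $F$ and $H$ through their sorts. Mark one preimage of each world of $G$. For every $j\neq1$, every $j$-cell $c_j$ of $H$ and every $v\in f(c_j)$, also mark a preimage of $v$ in $c_j$. At most $r+(m-1)r^3\leq t$ worlds are marked. Hence there is a sort-preserving map $g$ from the $1$-cells of $F$ to those of $H$ whose range includes every $1$-cell with a marked world.

For a cluster $E=c\cap c_2\cap\dots\cap c_m$ of $F$, let $E'$ be the cluster $g(c)\cap c_2\cap\dots\cap c_m$ of $H$. Either $|E|\geq r$, or $|E|$ equals the capacity that bounds $|E'|$. In both cases we can map $E$ onto $f(E')$. The union of these maps sends each $1$-cell $c$ onto $f(g(c))$. Because of the marked worlds, it is surjective and sends each $c_j$ with $j\neq1$ onto $f(c_j)$. This proves (\ref{eq:transfer}).

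In both cases each agent has at most $t\cdot r^{r^{2(m-1)}}$ sorts, and all finite capacities are below $r$. Let $\mathcal{C}_\alpha$ list the templates within these bounds, up to renaming of sorts. \qed
\end{proof}

Put $\T_\alpha=\{\tau\in\mathcal{C}_\alpha\mid\alpha\in\Log(\{\tau\})\}$. Lem.~\ref{lem:templates} and Thm.~\ref{thm:fmp} give:

\begin{theorem}[Characterization]\label{thm:templates}
A finite frame validates $\alpha$ iff it fits a member of $\T_\alpha$. Consequently, $\ldm\oplus\alpha=\Log(\T_\alpha)$.
\end{theorem}

\subsection{Extracting the Calculi}

Fix a finite set $\T$ of templates, no two of which share a sort. A \emph{sequent} $\Lambda$ is a finite set of labelled formulae $x:\phi$ and of \emph{atoms} of three kinds:
\begin{itemize}
\item $\R_ixy$ for $0\leq i\leq m$, where $\R_0$ stands for identity;
\item $s(x)$ for an $i$-sort $s$, saying that the $i$-cell of $x$ has sort $s$;
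\item $\tau$ for $\tau\in\T$, saying that the frame is sorted according to $\tau$.
\end{itemize}
A sequent asserts that if all its atoms hold, then one of its labelled formulae does. Let $\sim_i$ be the equivalence relation on the labels of $\Lambda$ generated by its $\R_i$ atoms. For $i\in Ag$, the condition $x\sim_iy$ is the side condition of the propagation rule of \cite{LB19}.

The calculus $\calc$ is shown in Fig.~\ref{fig:calc}. Its upper part is the refined calculus of \cite{LB19} without limited choice, except that $\rn{id}$ respects identity. Its lower part consists of finitely many structural rules. There is no cut rule, and a derivation of $w:\phi$ contains only subformulae of $\phi$.

\begin{figure}[t]
\hrule\smallskip
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\quad}p{5cm}@{\quad}p{4.9cm}}
Rule & Condition on $\Lambda$ & Sets $\Delta$\\\hline
$\rn{id}$ & $x:p,\ y:\overline p\in\Lambda$ and $x\sim_0y$ & no premises\\
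$(\vee)$ & $x:\phi\vee\psi\in\Lambda$ & $\{x:\phi,\ x:\psi\}$\\
$(\wedge)$ & $x:\phi\wedge\psi\in\Lambda$ & $\{x:\phi\}$ and $\{x:\psi\}$\\
$(\Box)$ & $x:\Box\phi\in\Lambda$ & $\{v:\phi\}$\\
$(\Diamond)$ & $x:\Diamond\phi\in\Lambda$ & $\{y:\phi\}$\\
$([i])$ & $x:[i]\phi\in\Lambda$ & $\{\R_ixv,\ v:\phi\}$\\
$\rn{Pr_i}$ & $x:\dia{i}\phi\in\Lambda$ and $x\sim_iy$ & $\{y:\phi\}$\\
$\rn{IOA}$ & none & $\{\R_1x_1v,\dots,\R_mx_mv\}$\\\hline
$\rn{Tmp}$ & $\Lambda$ has no template atom & $\{\tau\}\cup\{s(v_s)\mid s\text{ a sort of }\tau\}$, for each $\tau\in\T$\\
$\rn{Sort_i}$ & $\tau\in\Lambda$ & $\{s(x)\}$, for each $i$-sort $s$ of $\tau$\\
$\rn{Dis_i}$ & $s(x),s'(y)\in\Lambda$ for distinct $i$-sorts $s,s'$, and $x\sim_iy$ & no premises\\
$\rn{Uni_i}$ & $s(x),s(y)\in\Lambda$, $s$ a unique $i$-sort & $\{\R_ixy\}$\\
$\rn{Cap}$ & $s_1(x_0),\dots,s_m(x_0)\in\Lambda$, $\kappa(s_1,\dots,s_m)=k<\omega$, and $x_0\sim_ix_j$ for all $i\in Ag$, $j\leq k$ & $\{\R_0x_jx_l\}$, for each $0\leq j<l\leq k$
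\end{tabular}
\smallskip\hrule
\caption{The calculus $\calc$. Each rule has conclusion $\Lambda$ and one premise $\Lambda\cup\Delta$ for each listed $\Delta$. Here $i\in Ag$, the labels $x,y,x_j$ occur in $\Lambda$, and the labels $v,v_s$ are fresh and distinct.}\label{fig:calc}
\end{figure}

\begin{example}
Let $m=1$ and $\alpha=\Diamond([1]\overline p\vee[1]p)$. A frame validates $\alpha$ iff some choice contains just one world. Take the template with two repeatable sorts $s,s'$ of capacities $1$ and $\omega$. Reading upwards from $w:\alpha$, the rule $\rn{Tmp}$ adds $s(v_s)$. Then $(\Diamond)$, $(\vee)$ and two uses of $([1])$ add $\R_1v_sy$, $y:\overline p$, $\R_1v_sz$ and $z:p$. Two uses of $\rn{Cap}$ give $y\sim_0v_s\sim_0z$, and $\rn{id}$ completes the derivation.
\end{example}

\begin{theorem}[Soundness]\label{thm:sound}
If $w:\phi$ is derivable in $\calc$, then $\phi\in\Log(\T)$.
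\end{theorem}

\begin{proof}
Suppose $\phi$ is false somewhere in a model whose frame fits $\tau\in\T$. Fix a sorting, and regard all other templates and their sort atoms as false. Call a sequent \emph{falsified} if some assignment of worlds to labels makes its atoms true and its labelled formulae false. Then $w:\phi$ is falsified.

Every rule instance with a falsified conclusion has a falsified premise. For the upper rules this follows from the truth conditions, (C1) and (C2). For $\rn{Tmp}$, take the premise for $\tau$ and use the surjectivity of the sorting. For $\rn{Sort_i}$ and $\rn{Dis_i}$, use that each cell has exactly one sort. For $\rn{Uni_i}$, use that a unique sort has one cell. For $\rn{Cap}$, two of any $k+1$ worlds in a cluster of size at most $k$ coincide. A derivation of $w:\phi$ would therefore have an infinite branch. \qed
\end{proof}

\section{Proof-Search and Decidability}\label{sec:search}

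We now search for a derivation of a fixed input $w:\phi$. The first step selects a template on each branch. For narrow templates, it suffices to avoid redundant steps. For wide templates we need a loop-check which, like that of \cite{LB24}, compares labels by the formulae they carry.

\begin{definition}[Redundancy, Saturation]
A \emph{$\tau$-sequent} is a sequent whose only template atom is $\tau$, in which exactly the sorts of $\tau$ occur, and in which ${\sim_0}\subseteq{\sim_i}$ for all $i$.

A rule instance whose conclusion is a $\tau$-sequent $\Lambda$ is \emph{redundant} if one of its sets $\Delta$ has the following property: after replacing the fresh label, if any, by a suitable label of $\Lambda$, each member of $\Delta$ belongs to $\Lambda$ or is an atom $\R_ixy$ with $x\sim_iy$. The $\tau$-sequent $\Lambda$ is \emph{saturated} if all instances with conclusion $\Lambda$ are redundant.
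\end{definition}

Instances without premises are never redundant, so neither $\rn{id}$ nor $\rn{Dis_i}$ applies to a saturated sequent.

\begin{definition}[Colours, Stability]
Let $\Lambda$ be a $\tau$-sequent. For $i\in Ag$, the \emph{$i$-colour} of a label $x$ is the pair
\[\big(\{s\in S_i\mid s(x)\in\Lambda\},\ \{\psi\mid y:\dia{i}\psi\in\Lambda\text{ for some }y\sim_ix\}\big).\]
The \emph{colour} of $x$ consists of all its $i$-colours and the set $\{\psi\mid x:\psi\in\Lambda\}$.

For a set $X$ of labels of $\Lambda$, the sequent $\Lambda[X]$ consists of $\tau$, the labelled formulae and sort atoms of $\Lambda$ with label in $X$, and the atoms $\R_ixy$ for all $i\in Ag$ and all $x,y\in X$ of equal $i$-colour.

We call $\Lambda$ \emph{stable} if it is saturated, or if $\tau$ is wide and $\Lambda[X]$ is a saturated $\tau$-sequent for some $X$ containing $w$.
\end{definition}

The algorithm is given in Fig.~\ref{fig:alg}. Every sequent that it generates after $\rn{Tmp}$ is a $\tau$-sequent for some $\tau$, since $\rn{Cap}$ only identifies labels related by every $\sim_i$.

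\begin{figure}[t]
\hrule\smallskip
\noindent\texttt{Function} $\prove(\Lambda)$ \texttt{: Boolean}
\begin{enumerate}
\item If $\Lambda$ has no template atom, select $\rn{Tmp}$ and go to 6.
\item If $\rn{id}$ or some $\rn{Dis_i}$ applies to $\Lambda$, return \texttt{true}.
\item If $\Lambda$ is stable, return \texttt{false}.
\item If there is a non-redundant instance without a fresh label, select one and go to 6.
\item Among the non-redundant instances of $(\Box)$, $([i])$ and $\rn{IOA}$, select one for which the youngest of its labels $x$ or $x_1,\dots,x_m$ is as old as possible.
\item Call $\prove$ on each premise of the selected instance. Return \texttt{true} if all calls return \texttt{true}, and \texttt{false} otherwise.
\end{enumerate}
\hrule
\caption{The proof-search algorithm for $\calc$.}\label{fig:alg}
\end{figure}

\begin{theorem}[Correctness]\label{thm:correct}
(i) If $\prove(w:\phi)$ returns \texttt{true}, then $w:\phi$ is derivable in $\calc$. (ii) If it returns \texttt{false}, then a finite counter-model of $\phi$, on a frame fitting a member of $\T$, can be extracted from the search.
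\end{theorem}

\begin{proof}
(i) The tree of calls is a derivation.

(ii) A stable sequent was reached, so we have a saturated $\tau$-sequent $\Lambda$ containing $w:\phi$. Take the $\sim_0$-classes $[x]$ of its labels as worlds, let $\R_i$ be induced by $\sim_i$, and put $V(p)=\{[x]\mid x:\overline p\in\Lambda\}$. Condition (C1) is clear, and (C2) follows from the redundancy of $\rn{IOA}$.

By $\rn{Sort_i}$ and $\rn{Dis_i}$, all labels of an $i$-cell carry one and the same $i$-sort. All sorts of $\tau$ occur, and $\rn{Uni_i}$ ensures that a unique sort has one cell. A cluster exceeding its capacity would give a non-redundant instance of $\rn{Cap}$. Thus the frame fits $\tau$.

We show by induction on $\psi$ that $x:\psi\in\Lambda$ makes $\psi$ false at $[x]$. For $\overline p$ this is the definition of $V$. For $p$ it holds because $\rn{id}$ does not apply. For compound $\psi$, redundancy places in $\Lambda$ both disjuncts of a disjunction, one conjunct of a conjunction, the body of a box formula at some accessible label, and the body of a diamond formula at all accessible labels. The induction hypothesis applies in each case. \qed
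\end{proof}

\begin{theorem}[Termination]\label{thm:term}
$\prove(w:\phi)$ terminates. For fixed $\T$, every branch with a narrow template has length $O(|\phi|^4)$.
\end{theorem}

\begin{proof}
By K\"onig's lemma, it suffices to show that each branch is finite. Let $\ell=|\phi|$. Every step enlarges the sequent, and a sequent with $h$ labels has $O(h^2+h\ell)$ members. An instance that is redundant, or has been applied, is redundant at all later stages.

\textit{Narrow $\tau$.} Say that no agent other than $1$ has a repeatable sort. Whenever instruction 5 is reached, each label has exactly one $j$-sort, and for $j\neq1$ labels of equal $j$-sort are $\sim_j$-related. Hence $([j])$, for $j\neq1$, is applied at most once per subformula and $j$-sort. The rule $(\Box)$ is applied at most once per subformula. Call the labels created by these steps, together with $w$ and the $v_s$, \emph{roots}. There are $O(\ell)$ roots.

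Every other label is $\sim_1$-related to an older label upon creation, and so to a root. Therefore $([1])$ is applied at most once per root and subformula, and $\rn{IOA}$ at most once per root and tuple in $S_2\times\dots\times S_m$. This gives $O(\ell^2)$ labels and $O(\ell^4)$ steps.

\textit{Wide $\tau$.} Suppose that $\Lambda_0\subset\Lambda_1\subset\cdots$ is an infinite branch, with union $\Lambda_\infty$. We apply the above definitions to this infinite set as well. Instruction 5 is executed infinitely often. Any instance applicable to $\Lambda_\infty$ is applicable to all late $\Lambda_k$, so it is not $\rn{id}$ or $\rn{Dis_i}$. If it has no fresh label, it is redundant at the next execution of instruction 5. Otherwise, only finitely many instances have equal or higher priority in instruction 5, and each is selected at most once, so it too becomes redundant. Thus $\Lambda_\infty$ is saturated. In particular, each label has exactly one $i$-sort, and
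\begin{equation}\label{eq:colour}
\text{labels that are $\sim_i$-related in $\Lambda_\infty$ have equal $i$-colours.}
\end{equation}

There are finitely many colours. Let $X$ be a finite set containing $w$ and a label of each colour occurring in $\Lambda_\infty$. Then $\Lambda_\infty[X]$ is a $\tau$-sequent, and we check that it is saturated.
\begin{itemize}
\item The conditions for $\rn{id}$, $(\vee)$, $(\wedge)$, $(\Diamond)$ and $\rn{Sort_i}$ are inherited from $\Lambda_\infty$, and $\rn{Cap}$ has no instances.
\item $\rn{Dis_i}$ does not apply, since the $i$-colour records the $i$-sort. Instances of $\rn{Uni_i}$ are redundant by (\ref{eq:colour}).
\item For $\rn{Pr_i}$, let $x:\dia{i}\psi$ be present and let $y$ have the $i$-colour of $x$. Then $z:\dia{i}\psi\in\Lambda_\infty$ for some $z\sim_iy$ in $\Lambda_\infty$, so $y:\psi$ is present.
\item For $(\Box)$, $([i])$ and $\rn{IOA}$, take a label witnessing redundancy in $\Lambda_\infty$. By (\ref{eq:colour}), a label of the same colour in $X$ witnesses redundancy in $\Lambda_\infty[X]$.
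\end{itemize}
For large $k$, all labels of $X$ occur in $\Lambda_k$ with their final colours. Then $\Lambda_k[X]=\Lambda_\infty[X]$, so $\Lambda_k$ is stable and the branch ends, a contradiction. \qed
\end{proof}

\begin{theorem}[Syntactic Decidability of All Extensions]\label{thm:main}
Let $m\geq1$ and let $L$ be any normal extension of $\ldm$. Then $L=\ldm\oplus\alpha$ for some $\alpha$. From any such $\alpha$ one can compute a finite set $\T$ of templates such that:
\begin{enumerate}
\item the cut-free calculus $\calc$ derives $w:\phi$ iff $\phi\in L$;
\item $\prove(w:\phi)$ terminates, with a derivation if $\phi\in L$, and with a finite counter-model on an $L$-frame otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
The axiom exists by Thm.~\ref{thm:fa}. By Thm.~\ref{thm:sound}--\ref{thm:term}, the algorithm decides $\Log(\T)$, uniformly in $\T$. So we can test $\alpha\in\Log(\{\tau\})$ for each $\tau\in\mathcal{C}_\alpha$ and thereby compute $\T=\T_\alpha$. Both claims follow from Thm.~\ref{thm:templates}--\ref{thm:term}. \qed
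\end{proof}

\begin{corollary}[Complexity Dichotomy]
Let $L$ be a consistent extension. If there is an $n$ such that, in every finite $L$-frame, at most one agent has more than $n$ cells, then $L$ is coNP-complete. Otherwise $L$ is coNEXPTIME-complete.
\end{corollary}

\begin{proof}
Write $L=\ldm\oplus\alpha$. By Thm.~\ref{thm:templates}, the condition holds iff all templates in $\T_\alpha$ are narrow. In that case, $\phi\notin L$ is verified by guessing a branch that returns \texttt{false}. The branch has polynomial length, and each step takes polynomial time because every rule involves a bounded number of labels. For hardness, $L$ has a frame, so its modality-free members are exactly the tautologies.

Now let $\tau\in\T_\alpha$ be wide, say with repeatable sorts for agents $1$ and $2$. By Thm.~\ref{thm:fmp} and \ref{thm:templates}, $\phi\notin L$ is verified by guessing an exponential-size counter-model with a sorting for a member of $\T_\alpha$. For hardness, we show that $L\cap\mathcal{L}^2=\mathsf{Ldm}_0^2$, which is coNEXPTIME-complete \cite{BHT}. The inclusion $\supseteq$ is clear. A formula $\phi\in\mathcal{L}^2\setminus\mathsf{Ldm}_0^2$ is refuted on a finite two-agent frame. Give all further agents one cell, obtaining $G$. By Lem.~\ref{lem:latin}, $F\onto G$ for any $F$ fitting $\tau$ with sufficiently many $1$-cells and $2$-cells. Hence $\phi\notin L$. \qed
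\end{proof}

When the axiom varies too, the problem is complete for the second level of the exponential hierarchy. The proof is in App.~\ref{app}.

\begin{theorem}[Derivability from Arbitrary Axioms]\label{thm:uniform}
For each $m\geq2$, deciding whether $\phi\in\ldm\oplus\alpha$, given $\alpha$ and $\phi$, is $\pitwo$-complete.
\end{theorem}

\subsubsection{A Note on the Deontic Setting.}
The deontic frames of \cite{LB24} add, for each agent $i$, a non-empty union $I_i$ of \emph{ideal} $i$-cells. The operators $\otimes_i$ and $\ominus_i$ quantify universally and existentially over $I_i$. Let $\mathsf{DS}^m$ be the logic of all such frames with $m$ agents. Reductions must now also map $I_i$ onto $I'_i$. Part of our analysis carries over, but Thm.~\ref{thm:main} as a whole does not. The proof is in App.~\ref{app}.

\begin{theorem}[Deontic Extensions]\label{thm:deontic}
(i) For every normal extension $L$ of $\mathsf{DS}^m$, each $\phi\notin L$ is refuted on an $L$-frame with at most $b(m,2|\phi|)$ worlds. Whether $\phi\in\mathsf{DS}^m\oplus\alpha$ is decidable, and $\pitwo$-complete for $m\geq2$. (ii) For $m\geq2$, $\mathsf{DS}^m$ has continuum many normal extensions. Hence some are undecidable and not finitely axiomatizable.
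\end{theorem}

\section{Conclusion}

We have shown that every normal extension of the basic $\stit$ logic of finitely many individual agents has a finite axiomatization, a cut-free labelled calculus, and terminating proof-search with counter-model extraction. For the coNP-complete extensions, the branches of the search have polynomial length, matching the complexity of the logic.

Two questions remain. For wide templates we proved termination but no time bound for the search, and the coNEXPTIME upper bound comes from the model bound instead. It would be useful to have a calculus whose search attains it. Moreover, Thm.~\ref{thm:deontic} decides all finitely axiomatized deontic extensions semantically, and leaves open whether they all have cut-free calculi of the present kind.

\appendix
\section{Proofs}\label{app}

\subsection*{Proof of Lemma \ref{lem:small} (Definable Reduction)}

Let $\Sigma$ be the set of subformulae of $\phi$. Put $\ell=|\phi|$, $N=2^\ell$ and $K=N^{m+1}$. The \emph{type} of a world is the set of members of $\Sigma$ true at it. An \emph{$i$-set} is a non-empty definable union of $i$-cells. For a set $X$ of worlds, $\dia{i}X$ is the union of the $i$-cells meeting $X$. It is definable if $X$ is.

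Agreement on all members of $\Sigma$ of the forms $[i]\psi$ and $\dia{i}\psi$ partitions $W$ into at most $N$ $i$-sets, the \emph{$i$-classes}. An $i$-class is \emph{large} if it can be partitioned into $N$ $i$-sets. Partition every other $i$-class into as many $i$-sets as possible. There are fewer than $N$ of these, and they are minimal $i$-sets. We call them \emph{kings}. Minimality, applied to $\dia{i}X$, gives:
\begin{description}
\item[(K)] A non-empty definable subset $X$ of a king of agent $i$ meets every $i$-cell in that king.
\end{description}

The \emph{$i$-parts} are the large $i$-classes and the kings of agent $i$. A \emph{block} is an intersection $a_1\cap\dots\cap a_m$, where $a_i$ is an $i$-part. Blocks are non-empty by (C2). Splitting the blocks by type yields the \emph{fragments}, which form a definable partition of $W$. Each block contains at most $N$ fragments. A type determines an $i$-class for each $i$, so there are at most $N\cdot N^m=K$ fragments in total.

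A set $S$ of fragments contained in an $i$-part $a$ is \emph{adequate} for $a$ if the following hold: whenever $\dia{i}\psi\in\Sigma$ is true in $a$, $\psi$ is true in some member of $S$; and whenever $[i]\psi\in\Sigma$ is false in $a$, $\psi$ is false in some member of $S$.

\medskip\noindent\textit{Step 1: Pieces.} We partition each $i$-part $a$ into $i$-sets called \emph{$i$-pieces}. Each piece $d$ receives a set $S_i(d)$ of fragments and an index $\iota_i(d)\in\Z_N$, such that:
\begin{description}
\item[(a)] $S_i(d)$ is adequate for $a$, and each of its members meets every $i$-cell in $d$;
\item[(b)] every fragment contained in $a$ belongs to $S_i(d)$ for some piece $d\subseteq a$;
\item[(c)] if $a$ is large, all indices occur among its pieces.
\end{description}
A king $a$ is its own only piece. It receives index $0$ and the set of all fragments contained in $a$. Condition (a) follows from (K).

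Let $a$ be large. Each $i$-cell in $a$ meets all members of some adequate set $S$ with $|S|\leq\ell$. So the sets $a\cap\bigcap_{X\in S}\dia{i}X$, for these at most $(K+1)^\ell$ sets $S$, cover $a$. Make them disjoint by removing earlier sets from later ones, and let each keep its $S$. This gives (a). Here and below, empty sets are discarded.

Next, for each fragment $X\subseteq a$ in turn, choose one current piece $d$ meeting $X$. Replace it by $d\cap\dia{i}X$, with the set $S_i(d)\cup\{X\}$, and $d\setminus\dia{i}X$, with the set $S_i(d)$. This preserves (a), secures (b), and adds at most $K$ pieces.

Last, intersect the pieces with a partition of $a$ into $N$ $i$-sets indexed by $\Z_N$. Each intersection inherits its set of fragments from the piece and its index from the partition. Now (a)--(c) hold, and each agent has at most $N^2((K+1)^\ell+K)$ pieces.

\medskip\noindent\textit{Step 2: The frame $G$.} For each block $B$, fix a surjection $e_B$ from $\Z_N$ to the fragments in $B$. Let $\bar d=(d_1,\dots,d_m)$, where $d_i$ is an $i$-piece in the part $a_i$, and let $B=a_1\cap\dots\cap a_m$. Define a non-empty set $T(\bar d)$ of fragments in $B$:
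\begin{itemize}
\item if at most one $a_i$ is large and $\bigcap_iS_i(d_i)\neq\emptyset$, let $T(\bar d)=\bigcap_iS_i(d_i)$;
\item otherwise, let $T(\bar d)=\{e_B(\sum_i\iota_i(d_i))\}$.
\end{itemize}
The worlds of $G$ are the pairs $(\bar d,X)$ with $X\in T(\bar d)$. Two worlds are $\R_i$-related iff they have the same $i$-piece. Since no $T(\bar d)$ is empty, $G$ is a frame. Its size is at most
\[b(m,\ell):=K\cdot\big(N^2((K+1)^\ell+K)\big)^m=2^{O(m^2\ell^2)}.\]
We claim:
\begin{description}
\item[($*$)] If $X\in S_i(d)$, then $G$ has a world $(\bar d,X)$ with $d_i=d$.
\end{description}
Let $a_1\cap\dots\cap a_m$ be the block of $X$, so that $d\subseteq a_i$. If at most one $a_j$ is large, use (b) to choose $d_j\subseteq a_j$ with $X\in S_j(d_j)$ for each $j\neq i$. Otherwise some $a_j$ with $j\neq i$ is large. Choose the pieces $d_h\subseteq a_h$ for $h\neq i,j$ arbitrarily, and use (c) to choose $d_j$ so that the sum of indices selects $X$. This proves ($*$). Together with (b), it shows that every fragment occurs in some world of $G$.

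\medskip\noindent\textit{Step 3: $G$ refutes $\phi$.} Make $p$ true at $(\bar d,X)$ iff $X\subseteq V(p)$. We show by induction that each $\psi\in\Sigma$ has the same truth value at $(\bar d,X)$ as it has in $X$. Literals and Boolean connectives are immediate. The cases of $\Box$ and $\Diamond$ hold because every fragment occurs in $G$.

Consider $[i]\chi$, and let $a$ be the $i$-part containing $d_i$. All fragments occurring in the $i$-cell of $(\bar d,X)$ lie in $a$. If $[i]\chi$ is true in $X$, then $\chi$ is true throughout $a$, and so throughout that cell by the induction hypothesis. If $[i]\chi$ is false in $X$, then $\chi$ is false in some member of $S_i(d_i)$, which occurs in that cell by ($*$). The case of $\dia{i}\chi$ is dual. Since $\phi$ is false in some fragment, $G$ refutes $\phi$.

\medskip\noindent\textit{Step 4: The reduction.} The sets $W_{\bar d}=d_1\cap\dots\cap d_m$ partition $W$. Fix some $X_{\bar d}\in T(\bar d)$ for each $\bar d$. For $w\in W_{\bar d}$, put $f(w)=(\bar d,X)$ if $w\in X\in T(\bar d)$, and $f(w)=(\bar d,X_{\bar d})$ if there is no such $X$. The fibres of $f$ are definable.

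An $i$-cell $c$ contained in an $i$-piece $d$ is mapped into the $i$-cell of $G$ given by $d$. It remains to find a preimage in $c$ of each $(\bar d,X)$ with $d_i=d$. If $T(\bar d)=\{X\}$, any world of $c\cap W_{\bar d}$ will do, and one exists by (C2).

Otherwise the first clause in the definition of $T(\bar d)$ applies. Choose $j$ such that $d_h$ is a king for all $h\neq j$. Then $X\subseteq d_h$ for these $h$, so $X\cap W_{\bar d}=X\cap d_j$. Since $X\in S_j(d_j)$, this definable set meets every $j$-cell in $d_j$, and in particular is non-empty. This settles the case $i=j$. If $i\neq j$, the set lies in the king $d_i$ and meets $c$ by (K). \qed

\subsection*{Proof of Theorem \ref{thm:uniform} (Derivability from Arbitrary Axioms)}

\textit{Upper bound.} By Thm.~\ref{thm:fmp}, $\phi\notin\ldm\oplus\alpha$ iff some frame with at most $b(m,|\phi|)$ worlds refutes $\phi$ and validates $\alpha$. Guess the frame and a valuation refuting $\phi$. Then ask an NP oracle whether any valuation on this explicitly given frame refutes $\alpha$.

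\medskip\noindent\textit{A hard problem.} An instance is a propositional formula $\theta(\mathbf{x},\mathbf{y},\mathbf{u},\mathbf{v},q)$, where $\mathbf{x},\mathbf{y}$ are lists of $n\geq2$ variables and $\mathbf{u},\mathbf{v}$ are lists of $h$ variables. Read $\mathbf{x},\mathbf{y}$ as elements of $Z=\Z_{2^n}$. Say that $Y:Z\to\{0,1\}^h$ \emph{answers} $X:Z\to\{0,1\}$ if
\[\theta(a,a',Y(a),Y(a'),X(a))\quad\text{holds for all }a,a'\in Z.\]
Deciding whether some $X$ has no answer is $\mathrm{NEXPTIME}^{\mathrm{NP}}$-hard, by the following standard tableau argument.

An oracle machine accepts an input $z$ iff there is an exponentially long string describing an accepting run, with certificates for the positive oracle answers, in which a nondeterministic one-tape checker cannot find an error. An error is an invalid description or a certificate contradicting a negative oracle answer. The checker needs exponential time. Let $a\in Z$ encode a position (time, tape cell) in its computation tableau, and let $Y(a)$ encode the $2\times3$ window at $a$. The formula $\theta$ says that windows are legal, that overlapping windows agree, that the first row is the initial configuration for $z$ with the bits $X(a)$ on a second track, and that any state in the last row reports an error. Equality and successor of binary numbers have polynomial-size formulae, so $\theta$ is computable in polynomial time. The answers to $X$ are the runs that find an error in the string given by $X$.

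\medskip\noindent\textit{Encoding $X$ in a frame.} Define
\[s_X(a,a)=4+X(a),\qquad s_X(a,a+1)=3-X(a),\qquad s_X(0,2)=6,\]
and $s_X(a,a')=1$ otherwise. The frame $F_X$ has the worlds $(a,a',k)$ with $a,a'\in Z$ and $1\leq k\leq s_X(a,a')$. Its $1$-cells are the \emph{rows} (fixed $a$), its $2$-cells are the \emph{columns} (fixed $a'$), and all other agents have one cell.

We claim that $F_X\onto F_{X'}$ implies $X=X'$. The two frames have equally many worlds, so the reduction is bijective and preserves the sizes of clusters. It fixes row $0$, which contains the only cluster of size $6$. Suppose it fixes row $a$. This row has exactly one cluster of size $2$ or $3$, so $X(a)=X'(a)$ and column $a+1$ is fixed. That column has exactly one cluster of size $4$ or $5$, so row $a+1$ is fixed. The claim follows by induction.

\medskip\noindent\textit{Describing the frames.} Take new variables $q',p_1,\dots,p_6$. Let $\eta_k(\mathbf{x},\mathbf{y},q)$ be a polynomial-size propositional formula saying that $s_X(\mathbf{x},\mathbf{y})\geq k$ when $X(\mathbf{x})=q$. Let `$p$ is $i$-constant' abbreviate $[i]p\vee[i]\overline p$. The formula $\gamma$ is $\Box$ applied to the conjunction of the following:
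\begin{enumerate}
\item $\mathbf{x},q$ are $1$-constant, $\mathbf{y},q'$ are $2$-constant, and $\mathbf{x}=\mathbf{y}\to(q\leftrightarrow q')$;
\item $\dia{1}(\mathbf{y}=\mathbf{x}+1)\wedge\dia{2}(\mathbf{x}=\mathbf{y})$;
\item exactly one $p_k$ holds, and $p_k\to\eta_k$ for each $k$;
\item $(\delta\wedge\eta_k)\to(\dia{1}(\delta\wedge p_k)\wedge\dia{2}(\delta\wedge p_k))$, for each $k$ and each $\delta$ among $\mathbf{x}=\mathbf{y}$, $\ \mathbf{y}=\mathbf{x}+1$ and $(\mathbf{x}=0\wedge\mathbf{y}=2)$.
\end{enumerate}
Each $F_X$ satisfies $\gamma$ when $(a,a',k)$ is given the values $\mathbf{x}=a$, $\mathbf{y}=a'$, $q=X(a)$, $q'=X(a')$, with $p_k$ the only true variable among $p_1,\dots,p_6$.

Conversely, let $\gamma$ hold in a model on a frame $F$ in which each agent $j\geq3$ has one cell. By item 1, $\mathbf{x}$ names the $1$-cells and $\mathbf{y}$ names the $2$-cells, possibly with repetitions. By item 2, all names occur for both agents. By (C2) and item 1, $q=X(\mathbf{x})$ for a function $X$. By item 3, sending each world to its values $(\mathbf{x},\mathbf{y},k)$ defines a map into $F_X$.

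This map is a reduction. Take a $1$-cell $c$ named $a$ and a world $(a,a',k)$ of $F_X$. By (C2), $c$ contains a world with $\mathbf{y}=a'$. If $s_X(a,a')=1$, this world is a preimage. Otherwise it satisfies some $\delta\wedge\eta_k$, and item 4 supplies a preimage in $c$, because $\delta$ determines $\mathbf{y}$ from $\mathbf{x}$. The argument for $2$-cells is the same, because $\delta$ also determines $\mathbf{x}$ from $\mathbf{y}$. Surjectivity follows, which covers the remaining agents. Thus $F\onto F_X$.

\medskip\noindent\textit{The axiom.} Let $\beta$ be $\gamma\wedge\Box\chi$, where $\chi$ says that $\mathbf{u}$ is $1$-constant, $\mathbf{v}$ is $2$-constant, $\mathbf{x}=\mathbf{y}\to\mathbf{u}=\mathbf{v}$, and $\theta$ holds. Put
\[\alpha=\overline\beta\wedge\bigwedge_{3\leq j\leq m}([j]p\to\Box p).\]
A frame validates $[j]p\to\Box p$ iff agent $j$ has one cell.

If $Y$ answers $X$, then $F_X$ satisfies $\beta$ with $\mathbf{u}=Y(a)$ and $\mathbf{v}=Y(a')$ at $(a,a',k)$. Conversely, a valuation satisfying $\beta$ on $F_X$ determines, as above, some $X'$ with $F_X\onto F_{X'}$, so $X'=X$. By (C2), it also satisfies $\mathbf{u}=Y(\mathbf{x})$ and $\mathbf{v}=Y(\mathbf{y})$ for a single function $Y$, which answers $X$. Hence $F_X$ validates $\alpha$ iff $X$ has no answer.

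If some $X$ has no answer, then $F_X$ shows that $\overline\gamma\notin\ldm\oplus\alpha$. If $\overline\gamma\notin\ldm\oplus\alpha$, then by Thm.~\ref{thm:fmp} some frame $F$ validates $\alpha$ and satisfies $\gamma$. Then $F\onto F_X$ for some $X$, so $F_X$ validates $\alpha$ and $X$ has no answer. As $\alpha$ and $\gamma$ are computable in polynomial time, non-derivability is $\mathrm{NEXPTIME}^{\mathrm{NP}}$-hard. \qed

\subsection*{Proof of Theorem \ref{thm:deontic} (Deontic Extensions)}

(i) In the proof of Lem.~\ref{lem:small}, add $[i]\psi$ to $\Sigma$ for each subformula $\otimes_i\psi$, add $\dia{i}\psi$ for each subformula $\ominus_i\psi$, and put $\ell=2|\phi|$. Declare an $i$-cell of $G$ ideal iff its piece meets $I_i$. Then $f(I_i)=I'_i$.

In Step 3, $\otimes_i\psi$ holds in $M$ iff $[i]\psi$ holds in every $i$-piece meeting $I_i$. By the argument for $[i]\psi$, which uses only the induction hypothesis for $\psi$, this is equivalent to $\psi$ holding throughout $I'_i$. The case of $\ominus_i$ is dual. The proofs of Thm.~\ref{thm:fmp} and of the upper bound in Thm.~\ref{thm:uniform} now apply unchanged, for every $m$. So does the lower bound for $m\geq2$, since its formulae have no deontic operators and every frame can be expanded by $I_i=W$.

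(ii) For $k\geq2$, let $G_k$ have cells $c_0,\dots,c_{2k-1}$, where the even-numbered ones are the $1$-cells and the odd-numbered ones are the $2$-cells. Every other agent has one cell. The clusters $c_j\cap c_{j+1}$ have two worlds, and all other clusters have one. Every cell except $c_0$ is ideal.

Let $f:G_k\onto G_l$, and write $c'_j$ for the cells of $G_l$. We show by induction on $j<2l$ that $c_j$ exists and is the only cell of its agent mapped onto $c'_j$. Some cell is mapped onto $c'_j$, by surjectivity. For $j=0$, such a cell is not ideal, so it is $c_0$. A cell mapped onto $c'_{j+1}$ contains preimages of both worlds of $c'_j\cap c'_{j+1}$, and these lie in $c_j$ by the induction hypothesis. So the cell is $c_{j+1}$ or, if $j>0$, possibly $c_{j-1}$. The latter is excluded because it is mapped onto $c'_{j-1}$. Since every cell of agents $1$ and $2$ is mapped onto some $c'_j$, we conclude that $k=l$.

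Let $\chi_l$ be the Jankov--Fine formula of $G_l$. It has a variable $p_v$ for each world $v$ of $G_l$. It says that the $p_v$ partition the model into non-empty sets, that $\dia{i}p_v\leftrightarrow\bigvee_{u\in\R_i(v)}p_u$ holds everywhere, and that $\ominus_ip_v$ holds exactly for $v\in I'_i$. These conditions state that sending the $p_v$-worlds to $v$ is a reduction onto $G_l$. Hence $G_k$ validates $\overline{\chi_l}$ iff $k\neq l$, and distinct sets of the frames $G_k$ determine distinct normal extensions. Only countably many extensions are decidable or finitely axiomatizable. \qed

\end{document}
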